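\documentclass[12pt]{article}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2.2cm, right=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[unicode=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptionA}{A}
\newtheorem{assumptionB}{B}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\title{Smooth Agent Based Models as Equilibria of Discounted Monotone Mean Field Games of Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
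We study which agent based models, meaning McKean--Vlasov equations on the torus with a smooth nonlocal drift and a constant positive diffusion, are equilibria of infinite-horizon discounted mean field games of controls with a uniformly convex, Lasry--Lions monotone Lagrangian. First, we show that for every sufficiently large discount rate $\lambda$, each model is exactly the equilibrium dynamics of such a game, for all initial distributions. Next, we find the sharp threshold when the players may carry one additional state variable, whose initial law is a suitable Lipschitz function of the initial distribution. The model is then generated by equilibria with uniformly bounded controls if and only if $\lambda>2\chi$, where $\chi$ is its top uniform Lyapunov exponent. Without the additional variable, this condition is not sufficient. Finally, we show that the same inequality characterizes the smooth flows on closed manifolds that embed smoothly in such equilibrium dynamics, and that for every $\lambda>0$ the global attractor of any dissipative ordinary differential equation, suitably slowed down, is affinely equivalent to the global attractor of a monotone game.
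\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced in \cite{LL,HMC}, describe Nash equilibria among a continuum of players who anticipate the evolution of the population. In a mean field game of controls (MFGC), costs depend on the joint distribution $\mu$ of states and controls \cite{GPV,CL}. One of the main structural hypotheses of the theory is the Lasry--Lions monotonicity condition. Together with regularity and growth assumptions, it gives well-posedness of the MFGC system \cite{Kob} and of its master equation \cite{JM}. In an agent based model (ABM), on the other hand, individuals follow a prescribed rule and anticipate nothing.

The two descriptions are linked by the discount rate $\lambda$. Certain MFGs converge to ABMs as $\lambda\to\infty$ \cite{BLL,BC,CC}; see also \cite{DHL}, and \cite{HS} for a connection between Langevin dynamics and potential games. When $\lambda$ is zero or small, monotone MFGs converge exponentially fast to a stationary state \cite{CLLP,CP}. For potential MFGs with quadratic Hamiltonian, all limit points are stationary at any positive discount rate \cite{Hof}, while oscillating solutions were found for non-monotone games in \cite{Cir}. Recently, Graber, Matter, and Rosengartner \cite{GMR} studied both asymptotic regimes for monotone MFGCs. They obtained ABMs in the limit $\lambda\to\infty$ and, for certain Hamiltonians, convergence of long-time averages when $\lambda=0$. Their work suggests the two questions treated here. Which ABMs come from monotone games? How impatient must the players be for a given behavior to be an equilibrium?

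The closest earlier results concern finite-dimensional optimal growth. Boldrin and Montrucchio \cite{BM} showed that any $C^2$ self-map of a compact convex set is the optimal policy of a concave problem with sufficiently heavy discounting; see \cite{Mon92} for continuous time. Mitra and Sorger \cite{MiS} extended this to Lipschitz maps and gave necessary and sufficient conditions on pairs of policy and value functions. Restrictions on the discount factor imposed by complicated dynamics appear in \cite{Mon94,MoS,Sor}. In this paper, we solve the corresponding inverse problem for monotone MFGCs. We also show that, once one additional state variable is allowed, a single dynamical invariant determines exactly which discount rates are possible.

\subsection{Notation \& Preliminaries}

Throughout, $\T^d=\R^d/\Z^d$ with $d\geq1$, and $\nu,\lambda>0$. We give $\cP(\T^d)$ the weak-* topology, and write $\|\cdot\|_{TV}$ for the total variation norm and $W_1$ for the Wasserstein distance. We denote by $\cP_{\infty,R}$ the set of probability measures on $\T^d\times\R^d$ supported in $\{|\alpha|\leq R\}$, and we set $\cP_\infty=\bigcup_R\cP_{\infty,R}$. For $\mu\in\cP_\infty$, the letter $m$ denotes its first marginal and $w=\int\alpha\,\mu(\cdot,d\alpha)$ its flux. When two objects are indexed by $1$ and $2$, the prefix $\delta$ denotes their difference. Thus $\delta m=m_1-m_2$ and $\delta b=b(\cdot,m_1)-b(\cdot,m_2)$. The positive constants $C$ and $c$ may change from line to line.

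Given a Lagrangian $L$, let $H(x,p,\mu)=\sup_\alpha\{-\alpha\cdot p-L(x,\alpha,\mu)\}$. We consider the system
\begin{equation}\label{Eq:MFGC}
\begin{cases}
-\partial_tu-\nu\Delta u+H(x,D_xu,\mu)+\lambda u=0, &(t,x)\in(0,\infty)\times\T^d\\
\partial_tm-\nu\Delta m-\dv(mD_pH(x,D_xu,\mu))=0, &(t,x)\in(0,\infty)\times\T^d\\
\mu=(I,-D_pH(\cdot,D_xu,\mu))\#m, &t\in[0,\infty)\\
m(0)=m_0.
\end{cases}
\end{equation}
Any coupling $f(x,m)$ is included in $L$.

\begin{definition}
An \textbf{equilibrium} is a solution $(u,m,\mu)$ of \eqref{Eq:MFGC} such that $u\in C^{1,2}([0,\infty)\times\T^d)$ is bounded, the \textbf{control} $\alpha=-D_pH(x,D_xu,\mu)$ is bounded and continuous, and $m\in C^0([0,\infty);\cP(\T^d))$ solves the Fokker--Planck equation in the sense of distributions.
\end{definition}

An agent based model is an equation
\begin{equation}\label{Eq:ABM}
\partial_tm=F(m)\coloneqq\nu\Delta m-\dv(m\,b(\cdot,m)),\qquad m(0)=m_0,
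\end{equation}
whose drift satisfies assumption B\ref{B1} below. Such a drift is Lipschitz in $x$ and with respect to $W_1$, so \eqref{Eq:ABM} defines a continuous semiflow $m(t)=S_tm_0$ on $\cP(\T^d)$ (see \cite{Szn}). Its \emph{top uniform Lyapunov exponent} is
\begin{equation}\label{Eq:chi}
\chi(b)=\limsup_{t\to\infty}\frac1t\log\sup_{m_1\neq m_2}\frac{\|S_tm_1-S_tm_2\|_{TV}}{\|m_1-m_2\|_{TV}}.
\end{equation}
By Lemma \ref{Lem:ABM}, using $W_1$ gives the same number. For a smooth vector field $X$ on a closed manifold, with flow $\phi_t$, we similarly set $\chi(X)=\limsup_{t\to\infty}t^{-1}\log\Lip(\phi_t)$.

\begin{definition}
A Lagrangian $L$ \textbf{rationalizes} $b$ at the rate $\lambda$ if for every $m_0\in\cP(\T^d)$, the system \eqref{Eq:MFGC} has an equilibrium with $m(t)=S_tm_0$ and $\alpha(t,x)=b(x,m(t))$.
\end{definition}

\subsection{Summary of Our Results}

We call a Lagrangian \emph{monotone} if it is uniformly convex in $\alpha$, locally Lipschitz in $\mu$, and satisfies the Lasry--Lions condition (A\ref{A1}--A\ref{A3} below). In Section \ref{Sec:Estimates}, we prove that two equilibria of a monotone game separate at an exponential rate strictly below $\lambda/2$ (Theorem \ref{Thm:Speed}). In particular, equilibria are unique.

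In Section \ref{Sec:Large}, we prove that \emph{every} ABM is rationalized by a monotone Lagrangian at every sufficiently large rate $\lambda$ (Theorem \ref{Thm:Large}). No limit is taken, and $b$ needs no gradient structure, monotonicity, or smallness.

Our main result is Theorem \ref{Thm:Main}. Suppose that the players may have additional state variables, with a joint initial law that is a Lipschitz function of $m_0$ of our choosing. Then the solutions of \eqref{Eq:ABM} are the marginals of equilibria of a monotone game, with uniformly bounded controls, if and only if
\begin{equation}\label{Eq:Threshold}
\lambda>2\chi(b).
\end{equation}
One additional variable is enough. It can be taken independent of the original state, with a law arbitrarily close to uniform. It cannot be omitted: for each $\lambda$, there is a model with $\chi(b)<0$ that no monotone Lagrangian on $\T^d$ rationalizes at the rate $\lambda$ (Theorem \ref{Thm:Counter}).

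In Section \ref{Sec:Long}, we turn to long-time behavior on $\T^d$, for any $d\geq1$. A smooth flow on a closed manifold embeds smoothly in the equilibrium dynamics of a monotone game, with uniformly bounded controls, if and only if $\lambda>2\chi(X)$. In that case it can be made locally exponentially attracting (Theorem \ref{Thm:Flows}). Moreover, for every $\lambda>0$, the global attractor of any dissipative ODE is, up to an affine map and a constant slowing of time, the entire global attractor of a monotone game (Theorem \ref{Thm:Attractor}).

The Lagrangians that we construct do not depend on time, but they do depend on $\lambda$. Hence these results are consistent with turnpike theorems in which the data are fixed and $\lambda$ is small.

\subsection{Assumptions}

A Lagrangian $L:\T^d\times\R^d\times\cP_\infty\to\R$ is \textbf{monotone} if it satisfies the following.

\begin{assumptionA}\label{A1}
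$L$ is continuous on $\T^d\times\R^d\times\cP_{\infty,R}$ for each $R$ and differentiable in $\alpha$, and there is $c_0>0$ such that $\alpha\mapsto L(x,\alpha,\mu)-c_0|\alpha|^2$ is convex for all $x,\mu$.
\end{assumptionA}
\begin{assumptionA}\label{A2}
For $|\alpha|\leq R$ and $\mu_1,\mu_2\in\cP_{\infty,R}$, we have $|L(x,\alpha,\mu_1)-L(x,\alpha,\mu_2)|\leq C_RW_1(\mu_1,\mu_2)$.
\end{assumptionA}
\begin{assumptionA}\label{A3}
For all $\mu_1,\mu_2\in\cP_\infty$,
$$\int_{\T^d\times\R^d}(L(x,\alpha,\mu_1)-L(x,\alpha,\mu_2))\,d(\mu_1-\mu_2)\geq0.$$
\end{assumptionA}

Our necessary conditions hold for all monotone Lagrangians. The ones we construct are also \textbf{regular}, by which we mean that
\begin{equation}\label{Eq:Regular}
L=\tfrac12|\alpha|^2+\alpha\cdot\varphi(x,\mu)-V(x,\mu),\qquad H=\tfrac12|p+\varphi(x,\mu)|^2+V(x,\mu),
\end{equation}
where $\varphi$ and $V$ are Lipschitz from $(\cP_{\infty,R},W_1)$ to $C^j(\T^d)$ for all $R$ and $j$.

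For agent based models, we always assume the following.

\begin{assumptionB}\label{B1}
The drift $b:\T^d\times\cP(\T^d)\to\R^d$ has a continuous linear derivative $B$, that is,
$$b(x,m_1)-b(x,m_2)=\int_0^1\int_{\T^d}B(x,sm_1+(1-s)m_2,\tilde x)\,d(m_1-m_2)(\tilde x)\,ds.$$
The functions $b$ and $B$ are $C^\infty$ in the space variables, and each space derivative (including order zero) is bounded uniformly in $m$.
\end{assumptionB}

\subsection{Motivating Examples}

\begin{example}
Assumption B\ref{B1} holds for $b(x,m)=\Psi\left(x,\int K(x,\tilde x)\,dm(\tilde x)\right)$, where $\Psi$ and $K$ are any smooth vector-valued functions. This includes aggregation equations with smooth attractive or non-symmetric kernels, and the noisy Kuramoto model with identical oscillators.
\end{example}

\begin{example}
The tracking cost $L=\frac12|\alpha-b(x,m)|^2$ rationalizes $b$ at every rate, with $u=0$. However, it is monotone only if $b$ does not depend on $m$. Indeed, if it is monotone, Lemma \ref{Lem:Energy} gives $b(\cdot,S_tm_1)=b(\cdot,S_tm_2)$ for $t>0$, since these measures have full support, and we may let $t\to0$.
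\end{example}

\begin{example}
Separable costs are not enough. Suppose that $L=\ell(x,\alpha)+f(x,m)$ satisfies A\ref{A1} and rationalizes a drift $b(m)$ that does not depend on $x$. Integrating $D_\alpha\ell(x,b(m_0))=-D_xu(0,x)$ over $\T^d$, we see that $b(m_0)$ minimizes the strictly convex function $\int\ell(x,\cdot)\,dx$. Thus $b$ is constant.
\end{example}

\section{A Priori Estimates}\label{Sec:Estimates}

\subsection{Estimates for Monotone Games}

We begin with the Lasry--Lions computation \cite{LL}. Its use with exponential weights follows \cite{CP}.

\begin{lemma}\label{Lem:Energy}
Assume A\ref{A1}--A\ref{A3} hold. Given two equilibria, define
$$\Theta(t)=\int_{\T^d}\delta u\,d(\delta m),\qquad I(t)=\int_{\T^d}|\delta\alpha|^2d(m_1+m_2).$$
Then $e^{-\lambda t}\Theta(t)$ is non-increasing, and for $0\leq t\leq s$,
\begin{gather}
\Theta(t)\geq c_0\int_t^\infty e^{-\lambda(\tau-t)}I(\tau)\,d\tau,\label{Eq:Energy}\\
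\|\delta m(s)\|_{TV}\leq\|\delta m(t)\|_{TV}+\left(\frac1{2\nu}\int_t^sI(\tau)\,d\tau\right)^{1/2}.\label{Eq:Pinsker}
\end{gather}
\end{lemma}

\begin{proof}
By the Hamilton--Jacobi equation and A\ref{A1}, for every $\beta\in\R^d$,
\begin{equation}\label{Eq:Verification}
L(x,\beta,\mu_i)+\beta\cdot D_xu_i+\partial_tu_i+\nu\Delta u_i-\lambda u_i\geq c_0|\beta-\alpha_i|^2,
\end{equation}
and the left side vanishes at $\beta=\alpha_i(t,x)$. Its integral against $\mu_j(t)$ equals
$$\int L(x,\beta,\mu_i)\,d\mu_j+\Big(\frac d{dt}-\lambda\Big)\int u_i\,dm_j.$$
Adding the two expressions with $i\neq j$, subtracting the two with $i=j$, and using A\ref{A3}, we get $\lambda\Theta-\Theta'\geq c_0I$. Since $\Theta$ is bounded, this proves the first claim and \eqref{Eq:Energy}.

Linear Fokker--Planck equations with bounded drift have unique probability solutions, given by the laws of the corresponding diffusions (see \cite{BKRS}). Let $\tilde m$ be the solution with drift $\alpha_2$ and $\tilde m(t)=m_1(t)$. Then $\|\tilde m(s)-m_2(s)\|_{TV}\leq\|\delta m(t)\|_{TV}$. By Girsanov's theorem, the relative entropy of $m_1(s)$ with respect to $\tilde m(s)$ is at most $\frac1{4\nu}\int_t^sI$. Pinsker's inequality now gives \eqref{Eq:Pinsker}.
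\end{proof}

\begin{theorem}\label{Thm:Speed}
Assume A\ref{A1}--A\ref{A3} hold. For each $R$, there are $C,\eta>0$ such that any two equilibria with controls bounded by $R$ satisfy
$$\|m_1(t)-m_2(t)\|_{TV}\leq Ce^{(\lambda/2-\eta)t}\|m_1(0)-m_2(0)\|_{TV},\qquad t\geq0.$$
Moreover, there is at most one equilibrium for each $m_0$.
\end{theorem}

\begin{proof}
Let $n(t)=\|\delta m(t)\|_{TV}$ and
$$E(t)=\int_t^\infty e^{-\lambda(s-t)}I(s)\,ds,\qquad J(t)=\int_t^\infty e^{-\lambda(s-t)}n(s)^2\,ds.$$
By \eqref{Eq:Pinsker}, $J\leq C(n^2+E)$. By Kantorovich duality, $W_1(\mu_1,\mu_2)\leq Cn+I^{1/2}$. Taking $\beta=\alpha_2$ in \eqref{Eq:Verification} for $i=1,2$ and using A\ref{A2}, we find
$$(\partial_t+\nu\Delta+\alpha_2\cdot D_x-\lambda)(u_1-u_2)\geq-C(n+I^{1/2}),$$
and likewise with the indices exchanged. Since $\delta u$ is bounded, the maximum principle yields
\begin{equation}\label{Eq:du}
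\|\delta u(t)\|_\infty\leq C\int_t^\infty e^{-\lambda(s-t)}(n+I^{1/2})\,ds\leq C(J(t)+E(t))^{1/2}.
\end{equation}
Hence \eqref{Eq:Energy} gives $c_0E\leq n\|\delta u\|_\infty\leq Cn(n+E^{1/2})$, and so
\begin{equation}\label{Eq:EJ}
E(t)+J(t)\leq C_1n(t)^2\qquad\text{for all }t\geq0.
\end{equation}
It follows that $J'=\lambda J-n^2\leq(\lambda-C_1^{-1})J$ a.e., so that $J(t)\leq C_1e^{(\lambda-1/C_1)t}n(0)^2$. By \eqref{Eq:Pinsker} and \eqref{Eq:EJ}, we also have $n(t)\leq Cn(s)$ whenever $s\leq t\leq s+1$. This proves the estimate for $t\leq1$. For $t\geq1$ it gives
$$n(t)^2\leq C\int_{t-1}^tn(s)^2ds\leq CJ(t-1),$$
so we may take $\eta=1/(2C_1)$. Uniqueness follows from the estimate, \eqref{Eq:du}, and \eqref{Eq:EJ}.
\end{proof}

\subsection{Estimates for Agent Based Models}

To obtain costs that are $C^\infty$ in $x$, we use norms weaker than every Sobolev norm. A \textbf{kernel} is a real, even $C^\infty$ function $k$ on a torus with $\hat k\geq0$. For real distributions $\eta,\zeta$ (scalar or vector-valued), let
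$$(\eta,\zeta)_k=\langle k*\eta,\zeta\rangle=\sum_\xi\hat k(\xi)\,\hat\eta(\xi)\cdot\overline{\hat\zeta(\xi)},\qquad|\eta|_k^2=(\eta,\eta)_k.$$
A \textbf{weight} is an even function $\omega:\Z^d\to[1,\infty)$ that grows faster than every polynomial and satisfies $\omega(\xi+\xi')\leq\omega(\xi)\omega(\xi')$. We write $k_\omega$ for the kernel with $\hat k_\omega=\omega^{-2}$, we abbreviate the subscript $k_\omega$ to $\omega$, and we set $\|f\|_\omega=\sum_\xi\omega(\xi)|\hat f(\xi)|$. Since $\omega(\xi)^{-1}\leq\omega(\xi')\omega(\xi-\xi')^{-1}$, Young's inequality gives
\begin{equation}\label{Eq:Algebra}
\|fg\|_\omega\leq\|f\|_\omega\|g\|_\omega,\qquad|f\eta|_\omega\leq\|f\|_\omega|\eta|_\omega,\qquad|\langle f,\eta\rangle|\leq\|f\|_\omega|\eta|_\omega.
\end{equation}
For probability measures, $|m|_\omega\leq C$ and $|\delta m|_\omega\leq CW_1(m_1,m_2)\leq C\|\delta m\|_{TV}$. By compactness, $|\cdot|_\omega$ metrizes $\cP(\T^d)$. We also have $\|k_\omega*\eta\|_{C^j}\leq C_j|\eta|_\omega$ for all $j$.

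\begin{lemma}\label{Lem:Weight}
If $\beta:\Z^d\to[0,\infty)$ is rapidly decreasing, there is a weight with $\sum\omega\beta<\infty$. If B\ref{B1} holds, there is a weight such that
\begin{equation}\label{Eq:Lipb}
\|b(\cdot,m)\|_\omega\leq C,\qquad\|\delta b\|_\omega\leq C|\delta m|_\omega\qquad\text{on }\cP(\T^d).
\end{equation}
\end{lemma}

\begin{proof}
By dominated convergence, we can choose $T_j\geq2^j$ inductively so that
$$\sum_\xi\beta(\xi)\prod_{i\leq j}(1+|\xi|/T_i)<1+\sum_\xi\beta(\xi).$$
Then $\omega(\xi)=\prod_i(1+|\xi|/T_i)$ is a weight with $\sum\omega\beta<\infty$.

Under B\ref{B1}, the Fourier coefficients of $b$ and $B$ decrease rapidly, uniformly in $m$. Let $\beta(\xi)$ be the sum of $\sup_m|\hat b(\xi,m)|$ and of the supremum of $|\hat B(\xi',m,\xi'')|^{1/2}$ over all $m$ and all $\xi',\xi''$ with $\max\{|\xi'|,|\xi''|\}\geq|\xi|$. Then $\beta$ is rapidly decreasing, and
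$$|\widehat{\delta b}(\xi)|\leq\beta(\xi)\sum_{\xi'}\beta(\xi')|\widehat{\delta m}(\xi')|\leq\beta(\xi)\Big(\sum\omega\beta\Big)|\delta m|_\omega.$$
This proves \eqref{Eq:Lipb}.
\end{proof}

\begin{lemma}\label{Lem:ABM}
Assume B\ref{B1} holds, and let $\omega$ be a weight satisfying \eqref{Eq:Lipb}. There are $\Gamma\geq1$ and an orthogonal projection $\Pi$ onto finitely many nonzero Fourier modes such that, for all $m_1,m_2\in\cP(\T^d)$,
\begin{gather}
2(\delta F,\delta m)_\omega\leq-|\delta m|_\omega^2+\Gamma|\Pi\delta m|_\omega^2,\label{Eq:OneSided}\\
\|S_1m_1-S_1m_2\|_{TV}\leq C|\delta m|_\omega.\label{Eq:Smoothing}
\end{gather}
Consequently, for each $\gamma>\chi(b)$, we have $|S_tm_1-S_tm_2|_\omega\leq C_\gamma e^{\gamma t}|\delta m|_\omega$ for all $t\geq0$.
\end{lemma}

\begin{proof}
By \eqref{Eq:Algebra} and \eqref{Eq:Lipb}, $|\delta(mb)|_\omega\leq C_2|\delta m|_\omega$. Therefore
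$$2(\delta F,\delta m)_\omega=-2\nu|D\delta m|_\omega^2+2(\delta(mb),D\delta m)_\omega\leq-\nu|D\delta m|_\omega^2+\frac{C_2^2}\nu|\delta m|_\omega^2.$$
We obtain \eqref{Eq:OneSided} with $\Gamma=1+C_2^2/\nu$ and $\Pi$ the projection onto the modes $0<|\xi|\leq\xi_0$, where $\xi_0\geq1$ and $4\pi^2\nu\xi_0^2\geq\Gamma$.

For \eqref{Eq:Smoothing}, let $|\cdot|_t$ be the norm associated with the weight $\omega^{1-t}$, for $0\leq t<1$. If $\eta(t)$ is a solution or a difference of two solutions, the series for $|\eta(t)|_t^2$ can be differentiated term by term. Submultiplicativity gives $\log\omega(\xi)\leq C|\xi|$, so differentiating the weight contributes at most $C|\eta|_t|D\eta|_t$. For a solution $m$, we get
$$\frac d{dt}|m|_t^2\leq-2\nu|Dm|_t^2+C|m|_t|Dm|_t\leq C|m|_t^2,$$
and hence $|m(t)|_t\leq C$. It follows that
$$|\delta(mb)|_t\leq\|b(\cdot,m_1)\|_\omega|\delta m|_t+\|\delta b\|_\omega|m_2|_t\leq C|\delta m|_t.$$
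The same computation now gives $|\delta m(t)|_t\leq C|\delta m(0)|_\omega$. Letting $t\to1$, Fatou's lemma bounds $\|\delta m(1)\|_{L^2}$ by $C|\delta m(0)|_\omega$, which proves \eqref{Eq:Smoothing}.

The last claim follows from \eqref{Eq:OneSided} and Gronwall's inequality for bounded $t$, and from \eqref{Eq:chi} and \eqref{Eq:Smoothing} for large $t$.
\end{proof}

\section{Agent Based Models as Equilibria}

\subsection{Games with Large Discount}\label{Sec:Large}

As in \cite{BM}, we prescribe the value function first and then solve for the running cost. The difficulty is to make this cost monotone on all of $\cP_\infty$, including measures whose controls are unrelated to $b$. We do so in two steps. First we modify the tracking cost so that its failure of monotonicity is controlled by the states alone. Then we add a monotone coupling and a zero-sum interaction between pairs of players, whose effects on the optimal control cancel.

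Fix $\eps_0>0$. For a weight $\omega$ and a vector field $v$, define
$$\ell_\omega(x,\alpha,\mu;v)=\tfrac12|\alpha-v(x)|^2+\eps_0\,\alpha\cdot\big(k_\omega*(w-mv)\big)(x).$$
The second term vanishes when $\mu=(I,v)\#m$.

\begin{lemma}\label{Lem:Tracking}
If $\|v_1\|_\omega,\|v_2\|_\omega\leq M$, then for all $\mu_1,\mu_2\in\cP_\infty$,
$$\int\big(\ell_\omega(x,\alpha,\mu_1;v_1)-\ell_\omega(x,\alpha,\mu_2;v_2)\big)d(\delta\mu)\geq-C\big(|\delta m|_\omega^2+\|\delta v\|_\omega^2\big),$$
where $C$ depends only on $M$, $\omega$, and $\eps_0$.
\end{lemma}

\begin{proof}
The left side equals
$$\eps_0|\delta w|_\omega^2-\eps_0(\delta(mv),\delta w)_\omega-\langle\delta v,\delta w\rangle+\tfrac12\langle(v_1+v_2)\cdot\delta v,\delta m\rangle.$$
By \eqref{Eq:Algebra}, this is at least $\eps_0|\delta w|_\omega^2-C(|\delta m|_\omega+\|\delta v\|_\omega)|\delta w|_\omega-M\|\delta v\|_\omega|\delta m|_\omega$. We conclude by Young's inequality.
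\end{proof}

\begin{lemma}\label{Lem:Construction}
Let $k$ be a kernel on $\T^n$, let $G$ map $\cP(\T^n)$ to distributions, and let $L_0$ be a Lagrangian on $\T^n$. Suppose that for some $\lambda'<\lambda$ and $C_0>0$, and for all pairs of measures,
\begin{equation}\label{Eq:Criterion}
2(\delta G,\delta m)_k\leq\lambda'|\delta m|_k^2,\qquad\int\delta L_0\,d(\delta\mu)\geq-C_0|\delta m|_k^2.
\end{equation}
Then for $K\geq C_0/(\lambda-\lambda')$, the Lagrangian
\begin{equation}\label{Eq:L}
L(x,\alpha,\mu)=L_0(x,\alpha,\mu)-K\int(\alpha+\tilde\alpha)\cdot Dk(x-\tilde x)\,d\mu(\tilde x,\tilde\alpha)+K\,k*(\lambda m-2G(m))(x)
\end{equation}
satisfies A\ref{A3}. Suppose further that $m(t)$ solves $\partial_tm=\nu\Delta m-\dv(mv)$ for a bounded continuous $v$, and that, with $\mu=(I,v)\#m$,
\begin{equation}\label{Eq:Match}
L_0(x,\alpha,\mu(t))=\tfrac12|\alpha-v(t,x)|^2,\qquad k*G(m(t))=k*\partial_tm(t).
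\end{equation}
Then $(Kk*m,m,\mu)$ is an equilibrium for $L$ with control $v$.
\end{lemma}

\begin{proof}
Since $Dk$ is odd, the integrand in \eqref{Eq:L} changes sign when $(x,\alpha)$ and $(\tilde x,\tilde\alpha)$ are exchanged. Its integral against $\delta\mu\otimes\delta\mu$ therefore vanishes, and
$$\int\delta L\,d(\delta\mu)\geq\big(K(\lambda-\lambda')-C_0\big)|\delta m|_k^2\geq0.$$
Now let $u=Kk*m$, which is bounded and of class $C^{1,2}$. At $\mu(t)$, the second term in \eqref{Eq:L} equals
$$-\alpha\cdot D_xu-Kk*\dv(mv)=-\alpha\cdot D_xu+\partial_tu-\nu\Delta u,$$
and the third equals $\lambda u-2\partial_tu$. Thus
$$L(x,\alpha,\mu(t))+\alpha\cdot D_xu+\partial_tu+\nu\Delta u-\lambda u=\tfrac12|\alpha-v|^2.$$
Minimizing in $\alpha$ gives the Hamilton--Jacobi equation and shows that $-D_pH=v$.
\end{proof}

\begin{theorem}\label{Thm:Large}
Assume B\ref{B1} holds. There is $\lambda_0<\infty$ such that for every $\lambda>\lambda_0$, a regular monotone Lagrangian rationalizes $b$ at the rate $\lambda$. In particular, for every $m_0$, the unique equilibrium of this game has $m(t)=S_tm_0$.

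More precisely, let $\omega$ satisfy \eqref{Eq:Lipb}, and let $k$ be a kernel with $C^{-1}\omega^{-2}\leq\hat k\leq C\omega^{-2}$. Then we may take any $\lambda_0\geq0$ such that
\begin{equation}\label{Eq:Flat}
2(\delta F,\delta m)_k\leq\lambda_0|\delta m|_k^2\qquad\text{for all }m_1,m_2\in\cP(\T^d).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{Eq:OneSided}, condition \eqref{Eq:Flat} holds with $k=k_\omega$ and $\lambda_0=\Gamma$, so it suffices to prove the second statement. Take $G=F$ and $L_0=\ell_\omega(x,\alpha,\mu;b(\cdot,m))$. Then \eqref{Eq:Criterion} follows from \eqref{Eq:Flat}, \eqref{Eq:Lipb}, and Lemma \ref{Lem:Tracking}, while \eqref{Eq:Match} holds along every solution of \eqref{Eq:ABM}. The Lagrangian \eqref{Eq:L} is regular by B\ref{B1} and the smoothness of $k$ and $k_\omega$, so it satisfies A\ref{A1} and A\ref{A2}. We conclude by Lemma \ref{Lem:Construction} and Theorem \ref{Thm:Speed}.
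\end{proof}

\begin{remark}
Here $D_pH$ depends on the controls of the other players only through $\eps_0k_\omega*w$. For small $\eps_0$, the fixed-point relation for $\mu$ is therefore a contraction, as in assumption B1 of \cite{GMR}. The same triples solve the finite-horizon system with the monotone terminal cost $g(\cdot,m)=Kk*m$.
\end{remark}

\subsection{The Sharp Threshold}

Condition \eqref{Eq:Flat} bounds the instantaneous expansion in a fixed Hilbert norm, whereas $\chi(b)$ only measures expansion over long times. To close this gap, we adjoin to the state a finite list of forecasts of its low Fourier modes. The forecasts evolve by a shift, which is linear and expands discounted norms at a known rate. This use of the shift is in the spirit of Rota's model for linear operators \cite{Rota} and of delay coordinates \cite{Tak}.

\begin{lemma}\label{Lem:Forecast}
Let $S_t$ be a continuous semiflow on a subset $\cK$ of a real Hilbert space, with $\Lip(S_t)\leq Ce^{\gamma t}$ for some $\gamma\geq0$. Let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace $E$, and suppose that $\frac d{dt}\Pi S_tz=F_0(S_tz)$ for a Lipschitz map $F_0:\cK\to E$. Fix $\theta>2\gamma$ and $\eps>0$. Then there are an integer $N$, linear maps $A:\R^N\to\R^N$ and $P:\R^N\to E$, and Lipschitz maps $\Phi,\psi:\cK\to\R^N$ and $\psi_0:\cK\to E$ such that
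\begin{gather}
2Ay\cdot y\leq\theta|y|^2-|Py|^2,\qquad\Lip(\psi)\leq\eps,\qquad\Lip(\psi_0)\leq\eps,\label{Eq:Shift}\\
\frac d{dt}\Phi(S_tz)=A\Phi(S_tz)+\psi(S_tz),\qquad\Pi z=P\Phi(z)+\psi_0(z).\label{Eq:Forecast}
\end{gather}
If $S_t$ is a smooth flow on a compact submanifold $\cK$ of $\R^n$, then $\Phi,\psi,\psi_0$ are smooth.
\end{lemma}

\begin{proof}
For $\sigma\in(0,1]$, define
$$g_t(z)=\frac1\sigma\int_t^{t+\sigma}\Pi S_sz\,ds,\qquad\psi_0=\Pi-g_0.$$
Since $\Pi S_sz-\Pi z=\int_0^sF_0(S_{s'}z)\,ds'$, we have $\Lip(\psi_0)\leq C\sigma$. Fix $\sigma$ so that this is at most $\eps$; the constants below may depend on $\sigma$. Note that $g_t(S_sz)=g_{t+s}(z)$ and $\partial_t^2g_t=\sigma^{-1}(F_0\circ S_{t+\sigma}-F_0\circ S_t)$. Hence
\begin{equation}\label{Eq:gt}
\Lip(g_t)+\Lip(\partial_t^2g_t)\leq Ce^{\gamma t}.
\end{equation}

Let $\tau\in(0,1]$, $q=(1+\theta\tau)^{-1}$, and $J\geq1$. We identify $\R^N$ isometrically with the space of $y=(y_0,\dots,y_{J-1})\in E^J$, normed by $|y|^2=\tau\sum_jq^j|y_j|^2$. With the convention $y_J=0$, set
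$$(Ay)_j=\frac{y_{j+1}-y_j}\tau,\qquad Py=y_0,\qquad\Phi(z)_j=g_{j\tau}(z).$$
Since $q^{j-1}-q^j=\theta\tau q^j$, we have
$$2Ay\cdot y\leq\sum_{j=0}^{J-1}q^j\big(|y_{j+1}|^2-|y_j|^2\big)=-|y_0|^2+\theta\tau\sum_{j=1}^{J-1}q^j|y_j|^2,$$
which is the first inequality in \eqref{Eq:Shift}. The identities \eqref{Eq:Forecast} hold with
$$\psi(z)_j=\partial_tg_t(z)\big|_{t=j\tau}-\frac{g_{(j+1)\tau}(z)-g_{j\tau}(z)}\tau+\mathbf 1_{\{j=J-1\}}\frac{g_{J\tau}(z)}\tau.$$
For small $\tau$ we have $qe^{2\gamma\tau}\leq e^{-c\tau}$, where $c=(\theta-2\gamma)/2$. By Taylor's formula and \eqref{Eq:gt},
$$\Lip(\psi)^2\leq C\tau^3\sum_{j=0}^{J-1}q^je^{2\gamma j\tau}+\frac C\tau q^{J-1}e^{2\gamma J\tau}\leq C\tau^2+\frac C\tau e^{-cJ\tau}.$$
We conclude by choosing first $\tau$ small and then $J$ large.
\end{proof}

The term $-|Py|^2$ in \eqref{Eq:Shift} allows us to pull the state toward its own forecast, much as in continuous data assimilation \cite{AOT}. For arbitrary $(z,y)$, define
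\begin{equation}\label{Eq:QY}
Q(z,y)=Py+\psi_0(z)-\Pi z,\qquad U(z,y)=Ay+\psi(z).
\end{equation}
On the graph $y=\Phi(z)$, we have $Q=0$ and $\dot y=U$. For any two points, on the graph or not, \eqref{Eq:Shift} gives
\begin{equation}\label{Eq:Key}
\begin{aligned}
2(\delta Q,\delta z)+2\delta U\cdot\delta y&\leq2(P\delta y,\Pi\delta z)-2|\Pi\delta z|^2-|P\delta y|^2+\theta|\delta y|^2+2\eps|\delta z|(|\delta z|+|\delta y|)\\
&\leq-|\Pi\delta z|^2+3\eps|\delta z|^2+(\theta+\eps)|\delta y|^2.
\end{aligned}
\end{equation}
The first term on the right will cancel the last term in \eqref{Eq:OneSided}. We are now ready to prove our main result.

\begin{theorem}\label{Thm:Main}
Assume B\ref{B1} holds, and let $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item $\lambda>2\chi(b)$.
\item There are $n\geq0$, $R>0$, a monotone Lagrangian on $\T^{d+n}$, and a map $h:\cP(\T^d)\to\cP(\T^{d+n})$ that is Lipschitz in total variation, with the following property. For every $m_0$, the game with discount rate $\lambda$ has an equilibrium starting from $h(m_0)$ whose control is bounded by $R$ and whose marginal on $\T^d$ is $S_tm_0$.
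\item There are a regular monotone Lagrangian on $\T^{d+1}$ and maps $m\mapsto\rho[m]$ and $m\mapsto b'(\cdot,m)$, Lipschitz from $(\cP(\T^d),W_1)$ to every $C^j(\T)$, with the following property. Each $\rho[m]$ is a probability density, and for every $m_0$, the unique equilibrium with discount rate $\lambda$ starting from $m_0\otimes\rho[m_0]$ has state distribution and control
$$m(t)\otimes\rho[m(t)],\qquad\big(b(x,m(t)),\,b'(x',m(t))\big),\qquad\text{where }m(t)=S_tm_0.$$
\end{enumerate}
In (3), $\sup_m(\|\rho[m]-1\|_\infty+\|b'(\cdot,m)\|_\infty)$ can be made arbitrarily small.
\end{theorem}

\begin{proof}
Clearly (3) implies (2). Since taking marginals does not increase total variation, (2) and Theorem \ref{Thm:Speed} give $\chi(b)\leq\lambda/2-\eta$, which implies (1). We now assume (1) and prove (3).

\emph{Step 1: The forecasts.} Take $\omega,\Gamma,\Pi$ from Lemmas \ref{Lem:Weight} and \ref{Lem:ABM}. Choose $\gamma>\max\{\chi(b),0\}$, $\theta>2\gamma$, and $\eps>0$ such that
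$$\lambda'\coloneqq\theta+\eps<\lambda,\qquad3\eps\Gamma\leq1.$$
We regard $\cK=\cP(\T^d)$ as a bounded subset of the Hilbert space obtained by completing the real distributions for $|\cdot|_\omega$. The map $F_0=\Pi F$ is Lipschitz for this norm. By Lemma \ref{Lem:ABM}, we may apply Lemma \ref{Lem:Forecast} and define $Q,U$ by \eqref{Eq:QY}. From now on, subscripts on vectors in $\R^N$ refer to orthonormal coordinates. Let $\Psi=A\Phi+\psi$. Both $\Phi$ and $\Psi$ are Lipschitz and bounded on $\cK$.

\emph{Step 2: The additional variable.} For $x'\in\T$, let $e_j(x')=\sqrt2\cos(2\pi jx')$, and define
$$\rho[m]=1+a\sum_{j=1}^N\Phi_j(m)e_j,\qquad b'(\cdot,m)=\frac a{\rho[m]}\sum_{j=1}^N\Big(\nu\Phi_j(m)+\frac{\Psi_j(m)}{4\pi^2j^2}\Big)\partial_{x'}e_j,$$
where $a>0$ is so small that $\rho[m]\geq\frac12$. Both $\rho-1$ and $b'$ are $O(a)$. Along a solution of \eqref{Eq:ABM}, \eqref{Eq:Forecast} gives
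\begin{equation}\label{Eq:rho}
\partial_t\rho=a\sum_j\Psi_je_j=\nu\partial_{x'}^2\rho-\partial_{x'}(\rho b').
\end{equation}
Hence $m(t)\otimes\rho[m(t)]$ solves the Fokker--Planck equation on $\T^{d+1}$ with drift $(b,b')$.

The functions $b'(\cdot,m)$ and the quotients $\delta b'/|\delta m|_\omega$ form a bounded subset of $C^\infty(\T)$. By Lemma \ref{Lem:Weight}, there is a weight $\omega'$ on $\Z$ with
\begin{equation}\label{Eq:Lipbprime}
\|b'(\cdot,m)\|_{\omega'}\leq C,\qquad\|\delta b'\|_{\omega'}\leq C|\delta m|_\omega.
\end{equation}

\emph{Step 3: The kernel and the map $G$.} Let $k'$ be the kernel on $\T$ whose Fourier coefficients are $\Gamma/a^2$ for $1\leq|\xi|\leq N$ and $\omega'(\xi)^{-2}$ otherwise. Set
$$k(x,x')=k_\omega(x)+k'(x').$$
Convolution with $k$ only sees the two marginals of a distribution. For an arbitrary $\tilde m\in\cP(\T^{d+1})$ with marginals $m$ on $\T^d$ and $m'$ on $\T$, let $y_j=a^{-1}\langle e_j,m'\rangle$. Then
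\begin{equation}\label{Eq:Split}
|\delta\tilde m|_k^2=|\delta m|_\omega^2+|\delta m'|_{k'}^2,\qquad|\delta m'|_{k'}^2\geq\Gamma|\delta y|^2,\qquad|\delta m'|_{k'}\geq c|\delta m'|_{\omega'}.
\end{equation}
Define
$$G(\tilde m)=\big(F(m)+\Gamma Q(m,y)\big)\otimes1+1\otimes\Big(a\sum_jU_j(m,y)e_j\Big).$$
The two distributions in parentheses have mean zero, so they are the marginals of $G(\tilde m)$. By \eqref{Eq:OneSided}, \eqref{Eq:Key}, and \eqref{Eq:Split},
$$
\begin{aligned}
2(\delta G,\delta\tilde m)_k&=2(\delta F,\delta m)_\omega+2\Gamma(\delta Q,\delta m)_\omega+2\Gamma\,\delta U\cdot\delta y\\
&\leq(3\eps\Gamma-1)|\delta m|_\omega^2+\lambda'\Gamma|\delta y|^2\leq\lambda'|\delta\tilde m|_k^2.
\end{aligned}
$$
This is the first inequality in \eqref{Eq:Criterion}.

\emph{Step 4: The game.} For a joint law $\tilde\mu$ of $(x,x',\alpha,\alpha')$, let $\mu$ and $\mu'$ be the laws of $(x,\alpha)$ and $(x',\alpha')$, and set
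$$L_0=\ell_\omega\big(x,\alpha,\mu;b(\cdot,m)\big)+\ell_{\omega'}\big(x',\alpha',\mu';b'(\cdot,m)\big).$$
Applying Lemma \ref{Lem:Tracking} to each term and using \eqref{Eq:Lipb}, \eqref{Eq:Lipbprime}, and \eqref{Eq:Split}, we obtain the second inequality in \eqref{Eq:Criterion}. Let $L$ be given by \eqref{Eq:L}. It is regular, because the kernels are smooth, $Q$ and $U$ are Lipschitz maps into finite-dimensional spaces, and $b,b'$ are Lipschitz into every $C^j$. Thus $L$ is monotone.

Finally, consider $\tilde m(t)=m(t)\otimes\rho[m(t)]$ with the drift $(b,b')$. The first identity in \eqref{Eq:Match} holds by the definition of $\ell_\omega$. Along this curve $y=\Phi(m)$, so $Q=0$ and $U=\Psi$. By \eqref{Eq:ABM} and \eqref{Eq:rho}, $G(\tilde m)$ and $\partial_t\tilde m$ have the same marginals, which gives the second identity. By Lemma \ref{Lem:Construction}, $\tilde m$ is the state distribution of an equilibrium with control $(b,b')$. It is unique by Theorem \ref{Thm:Speed}.
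\end{proof}

\begin{remark}
In particular, a model with $\chi(b)\leq0$ is realized in this way at every positive discount rate. Theorem \ref{Thm:Main} makes no assertion about equilibria whose initial law is not of the form $m_0\otimes\rho[m_0]$. In the next section, the games we construct have an explicit equilibrium for every initial law.
\end{remark}

\section{Long-Time Behavior}\label{Sec:Long}

\subsection{Realization of Finite-Dimensional Flows}

We first realize an ODE on finitely many Fourier modes of an ABM, in a way that nearly preserves its one-sided Lipschitz constant. For realization results for scalar parabolic equations, see \cite{Pol}.

Fix $N\geq1$. Let $e_j(x)=\sqrt2\cos(2\pi jx_1)$, $\kappa_j=4\pi^2j^2$, and $\kappa=\operatorname{diag}(\kappa_1,\dots,\kappa_N)$. Let $\omega(\xi)=e^{|\xi|}$, and let $k$ be the kernel with $\hat k=1$ for $|\xi|\leq N$ and $\hat k=\omega^{-2}$ otherwise. For $a>0$ and $m\in\cP(\T^d)$, write
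$$y_j=a^{-1}\langle e_j,m\rangle,\qquad\iota(y)=1+a\sum_{j=1}^Ny_je_j,\qquad r=m-\iota(y).$$
Then $r$ has mean zero and is orthogonal to each $e_j$, so
$$|\delta m|_k^2=a^2|\delta y|^2+|\delta r|_k^2,\qquad|D\delta m|_k^2=a^2\kappa\,\delta y\cdot\delta y+|D\delta r|_k^2,\qquad|Dr|_k\geq2\pi|r|_k.$$

\begin{lemma}\label{Lem:ODE}
Let $Y$ be a smooth vector field on $\R^N$ with $Y(y)=-\nu\kappa y$ for $|y|\geq R$, and let $\phi_t$ be its flow. For all sufficiently small $a>0$, there is a drift $b$ satisfying B\ref{B1} and \eqref{Eq:Lipb} with the following properties.
\begin{enumerate}
\item For $|y|\leq R$, we have $\iota(y)\in\cP(\T^d)$ and $S_t\iota(y)=\iota(\phi_ty)$.
\item Every solution satisfies $|r(t)|_k\leq e^{-2\pi^2\nu t}|r(0)|_k$. Whenever $|m-1|_k^2\leq a$, it also satisfies
\begin{equation}\label{Eq:Reduced}
\dot y=Y(y)+\mathcal E(m),\qquad\mathcal E_j(m)=a^{-1}\langle De_j,rb\rangle,\qquad|\mathcal E(m)|\leq C|r|_k.
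\end{equation}
This is the case for all $t\geq t_0$, where $t_0$ does not depend on the solution.
\item If $2\,\delta Y\cdot\delta y\leq\lambda'|\delta y|^2$ on $\R^N$ with $0\leq\lambda'<\lambda$, and $a$ is small in terms of $\lambda-\lambda'$, then a regular monotone Lagrangian rationalizes $b$ at the rate $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, constants do not depend on $a$. Let $Z(y)=Y(y)+\nu\kappa y$. Fix a smooth $\vartheta_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let $\vartheta(m)=\vartheta_0(|m-1|_k^2/a)$. Define
$$b(\cdot,m)=\frac{a\,\vartheta(m)}{\iota(y)}\sum_{j=1}^N\frac{Z_j(y)}{\kappa_j}De_j\quad\text{if }|y|\leq R,\qquad b(\cdot,m)=0\quad\text{otherwise}.$$
For small $a$, we have $\|\iota(y)-1\|_\omega\leq\frac12$ when $|y|\leq R+1$. Hence $\iota(y)$ is positive there, B\ref{B1} holds, and a Neumann series shows that $1/\iota(y)$ is bounded and Lipschitz in $y$ for $\|\cdot\|_\omega$. Since $|\delta\vartheta|\leq Ca^{-1/2}|\delta m|_k$ and $a|\delta y|\leq|\delta m|_k$, we get
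$$\|b\|_\omega\leq Ca,\qquad\|\delta b\|_\omega\leq C|\delta m|_k.$$
In particular,
\begin{equation}\label{Eq:rb}
|rb|_k\leq Ca|r|_k,\qquad|\delta(rb)|_k\leq Ca|\delta r|_k+C|r_1|_k|\delta m|_k.
\end{equation}
If the two drifts do not both vanish, then after exchanging the indices we may assume $|r_1|_k^2\leq2a$. So in all cases $|\delta(rb)|_k\leq C\sqrt a\,|\delta m|_k$. Writing $m=\iota(y)+r$, we obtain
\begin{equation}\label{Eq:Fdecomp}
F(m)=\nu\Delta m+a\vartheta(m)\sum_jZ_j(y)e_j-\dv(rb).
\end{equation}

The ball $\{|y|\leq R\}$ is forward invariant for $Y$, and $\vartheta(\iota(y))=1$ on it for small $a$. Thus \eqref{Eq:Fdecomp} gives (1). Testing \eqref{Eq:Fdecomp} with $e_j$ gives \eqref{Eq:Reduced}. The remaining claims in (2) follow, for small $a$, from
$$
\begin{aligned}
\tfrac12\tfrac d{dt}|r|_k^2&=-\nu|Dr|_k^2+(rb,Dr)_k\leq-2\pi^2\nu|r|_k^2,\\
\tfrac12\tfrac d{dt}|m-1|_k^2&=-\nu|Dm|_k^2+(mb,Dm)_k\leq-2\pi^2\nu|m-1|_k^2+Ca^2.
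\end{aligned}
$$
For (3), we compute
$$
\begin{aligned}
(\delta F,\delta m)_k={}&a^2\big[\vartheta(m_1)\,\delta Y-(1-\vartheta(m_1))\nu\kappa\,\delta y\big]\cdot\delta y+a^2\,\delta\vartheta\,Z(y_2)\cdot\delta y\\
&-\nu|D\delta r|_k^2+(\delta(rb),D\delta m)_k.
\end{aligned}
$$
The first term is at most $\frac{\lambda'}2|\delta m|_k^2$, and the second is at most $C\sqrt a\,|\delta m|_k^2$. Since $|D\delta m|_k\leq C|\delta m|_k+|D\delta r|_k$, the last two terms add up to at most $C\sqrt a\,|\delta m|_k^2$. Hence \eqref{Eq:Flat} holds with $\lambda_0=\lambda'+C\sqrt a$, and Theorem \ref{Thm:Large} applies.
\end{proof}

\begin{remark}\label{Rmk:Cutoff}
Suppose that $Y$ is smooth and globally Lipschitz, with $2\,\delta Y\cdot\delta y\leq\lambda'|\delta y|^2$ and $0\leq\lambda'<\lambda$. Given $R_0\geq1$ and $\eps>0$, take a smooth, compactly supported $\zeta:\R^N\to[0,1]$ with $\zeta=1$ on $\{|y|\leq R_0\}$ and $|D\zeta|\leq\eps/|y|$. The field $\tilde Y=\zeta Y-(1-\zeta)\nu\kappa y$ satisfies
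$$D\tilde Y=\zeta DY-(1-\zeta)\nu\kappa+(Y+\nu\kappa y)\otimes D\zeta,$$
and the last term is $O(\eps)$. For small $\eps$, all of Lemma \ref{Lem:ODE} therefore applies to $\tilde Y$.
\end{remark}

\begin{theorem}\label{Thm:Flows}
Let $d\geq1$ and $\lambda>0$, and let $X$ be a smooth vector field on a closed manifold $M$, with flow $\phi_t$. The following are equivalent.
\begin{enumerate}
\item $\lambda>2\chi(X)$.
\item There are a monotone Lagrangian on $\T^d$ and a bi-Lipschitz embedding $h:M\to(\cP(\T^d),\|\cdot\|_{TV})$ such that the curves $t\mapsto h(\phi_tz)$, $z\in M$, are state distributions of equilibria with discount rate $\lambda$ and uniformly bounded controls.
\item There are an ABM on $\T^d$, rationalized at the rate $\lambda$ by a regular monotone Lagrangian, and a smooth embedding $h$ of $M$ into a finite-dimensional space of trigonometric polynomials, such that $h(M)\subset\cP(\T^d)$ and $S_t\circ h=h\circ\phi_t$. Moreover, every equilibrium starting in some neighborhood of $h(M)$ approaches $h(M)$ exponentially fast in total variation.
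\end{enumerate}
\end{theorem}

\begin{proof}
As before, (3) implies (2), and (2) implies (1) by Theorem \ref{Thm:Speed}. Assume (1). Embed $M$ in $\R^n$, extend $X$ to a smooth compactly supported field, and let $\Gamma=1+2\Lip(X)$. Fix $z_*\in M$, and let $\zeta$ be a cutoff equal to $1$ on $M$ and supported in a tubular neighborhood, with nearest-point projection $\pi_M$. Any smooth vector-valued map $f$ on $M$ has the smooth extension $f(z_*)+\zeta\,(f\circ\pi_M-f(z_*))$, whose Lipschitz constant is at most $C_M\Lip(f)$, with $C_M\geq1$ independent of $f$.

Choose $\gamma>\max\{\chi(X),0\}$, $\theta>2\gamma$, and $\eps>0$ with $\theta+\eps<\lambda$ and $3\eps\Gamma\leq1$. Apply Lemma \ref{Lem:Forecast} with $\cK=M$, with $\Pi$ the identity, and with $\eps/C_M$ in place of $\eps$. After we extend $\psi$ and $\psi_0$ as above, \eqref{Eq:Key} holds on $\R^n\times\R^N$. We give this space the Euclidean norm $(|z|^2+\Gamma|y|^2)^{1/2}$, write $p=(z,y)$, and set
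$$Y_0(p)=\big(X(z)+\Gamma Q(z,y),\,U(z,y)\big).$$
Then $Y_0$ is smooth and globally Lipschitz, and $2\,\delta Y_0\cdot\delta p\leq(\theta+\eps)|\delta p|^2$. By \eqref{Eq:Forecast}, the graph $\Sigma$ of $\Phi$ is invariant, and $z\mapsto(z,\Phi(z))$ conjugates $\phi_t$ to the flow of $Y_0$ on $\Sigma$.

Next, we make $\Sigma$ attracting. Let $\mathbf n$ be a smooth compactly supported map with $\mathbf n(p)=p-\pi_\Sigma(p)$ near $\Sigma$. For $\eps_1,s>0$, set
$$Y=Y_0-\eps_1D\sqrt{s^2+|\mathbf n|^2}.$$
The function $v\mapsto\sqrt{s^2+|v|^2}$ is convex and $1$-Lipschitz. The Hessian of its composition with $\mathbf n$ is therefore bounded below by $-C$, with $C$ independent of $s$. Fix $\eps_1$ so small that $2\,\delta Y\cdot\delta p\leq\lambda'|\delta p|^2$ for some $\lambda'<\lambda$. We have $Y=Y_0$ on $\Sigma$. Near $\Sigma$, we have $D(\frac12|\mathbf n|^2)=\mathbf n$ and $\mathbf n\cdot Y_0(\pi_\Sigma p)=0$. Thus, for small $s$,
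\begin{equation}\label{Eq:Attract}
\mathbf n\cdot Y\leq\Big(\Lip(Y_0)-\frac{\eps_1}{\sqrt2\,s}\Big)|\mathbf n|^2\leq-|\mathbf n|^2\qquad\text{when }\operatorname{dist}(p,\Sigma)\leq s.
\end{equation}

Now apply Remark \ref{Rmk:Cutoff} and Lemma \ref{Lem:ODE} in orthonormal coordinates on $\R^{n+N}$, leaving $Y$ unchanged on a ball that contains the $s$-neighborhood of $\Sigma$. We obtain an ABM rationalized at the rate $\lambda$, and $h(z)=\iota(z,\Phi(z))$ satisfies $S_t\circ h=h\circ\phi_t$. Along a solution, let $\varrho(t)$ be the distance from its coordinate vector to $\Sigma$. By \eqref{Eq:Reduced} and \eqref{Eq:Attract}, we have $\varrho'\leq-\varrho+C|r|_k$ a.e., as long as $\varrho\leq s$ and $|m-1|_k^2\leq a$. Since $|r|_k$ decays exponentially, both conditions persist if $m_0$ is close enough to $h(M)$. Then the $|\cdot|_k$-distance from $m(t)$ to $h(M)$ decays exponentially. By \eqref{Eq:Smoothing} and the invariance of $h(M)$, so does the distance in total variation.
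\end{proof}

For example, the geodesic flow on the unit tangent bundle of a closed surface of curvature $-1$ has $\chi=1$. It occurs in this way in a monotone game on the circle exactly when $\lambda>2$. A linear flow on a torus occurs for every $\lambda>0$, whatever its frequencies.

We now turn to the behavior of all equilibria. Since $\cP(\T^d)$ is compact, the semiflow $S_t$ has the \emph{global attractor} $\bigcap_{t\geq0}S_t\cP(\T^d)$. This set attracts all solutions uniformly, and it is the union of the trajectories defined for all $t\in\R$.

\begin{theorem}\label{Thm:Attractor}
Let $d\geq1$ and $\lambda>0$. Let $X$ be a smooth vector field on $\R^N$ that is dissipative, in the sense that $X(y)\cdot y<0$ for $|y|\geq R_0$, and let $\mathcal A$ be the union of its bounded complete orbits. For every sufficiently small $s>0$, there are an injective affine map $\iota$ and an ABM on $\T^d$, rationalized at the rate $\lambda$ by a regular monotone Lagrangian, whose global attractor is $\iota(\mathcal A)$. On this set, $\iota$ conjugates the flow of $sX$ to $S_t$.
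\end{theorem}

\begin{proof}
We may assume $R_0\geq1$. The bounded complete orbits of any field satisfying the dissipativity condition lie in $\{|y|\leq R_0\}$. Hence modifications outside this ball that preserve the condition do not change $\mathcal A$. By interpolating with $-y$, we may assume that $X$ is globally Lipschitz. If $2s\Lip(X)<\lambda$, we can apply Remark \ref{Rmk:Cutoff} to $sX$, which again preserves the condition, and then Lemma \ref{Lem:ODE}. By part (1) of that lemma, $\iota(\mathcal A)$ is contained in the global attractor. Conversely, by part (2), a trajectory defined for all $t\in\R$ has $r\equiv0$ and satisfies \eqref{Eq:Reduced} at all times. It is therefore the image under $\iota$ of a bounded complete orbit.
\end{proof}

\begin{remark}
After a translation, the Lorenz system satisfies the hypothesis. So does $X(y)=-\zeta(y)y$, where $\zeta\geq0$ is smooth and vanishes exactly on a given compact set containing $0$. Thus, at any positive discount rate, the steady states of a monotone MFGC can form an affine copy of any nonempty compact subset of $\R^N$. By contrast, there is at most one steady state for $H=\frac12|p|^2-f(x,m)$ with $f$ monotone \cite[Proposition 3.2]{Hof}. The stationary discounted system in \cite[Section 3]{GMR} is a different problem, since its Fokker--Planck equation contains the term $\lambda(m-1)$.
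\end{remark}

\subsection{Necessity of the Additional Variable}

We conclude by showing that one cannot always take $n=0$ in Theorem \ref{Thm:Main}. The obstruction comes from three collinear points on a trajectory, and it is related to the discount factor restriction for three-cycles in \cite{Sor}.

\begin{theorem}\label{Thm:Counter}
Let $d\geq1$ and $\bar\lambda>0$. There is an ABM on $\T^d$ with $\chi(b)<0$ having a solution that is not the state distribution of an equilibrium for any monotone Lagrangian on $\T^d$ and any $\lambda\in(0,\bar\lambda]$.
\end{theorem}

\begin{proof}
Take $N=2$ and $s>0$ with $e^{\bar\lambda s}<2$. Let $v(t)$ be a nonzero solution of $\dot v=-\nu\kappa v$. Choose a diffeomorphism $\zeta$ of $\R^2$, equal to the identity outside a compact set, that sends $v(0),v(s),v(2s)$ to $(0,0),(-1,0),(1,0)$, respectively. Let $Y$ be the push-forward of $-\nu\kappa v$ by $\zeta$, and let $b$ be given by Lemma \ref{Lem:ODE}.

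We first show that $\chi(b)<0$. Fix a small $a$; the constants may now depend on it. For two solutions, let $v_i=\zeta^{-1}(y_i)$. For $t\geq t_0$, we have $\dot v_i=-\nu\kappa v_i+D\zeta^{-1}(y_i)\mathcal E(m_i)$. By \eqref{Eq:rb}, \eqref{Eq:Fdecomp}, and the exponential decay of $r_i$,
$$
\begin{aligned}
\tfrac d{dt}|\delta v|^2&\leq-c|\delta v|^2+C|\delta r|_k^2+Ce^{-ct}|\delta m|_k^2,\\
\tfrac d{dt}|\delta r|_k^2&=-2\nu|D\delta r|_k^2+2(\delta(rb),D\delta r)_k\leq-c|\delta r|_k^2+Ce^{-ct}|\delta m|_k^2.
\end{aligned}
$$
For large $K$, the quantity $\mathcal N=|\delta v|^2+K|\delta r|_k^2$, which is comparable to $|\delta m|_k^2$, satisfies $\mathcal N'\leq(-c/2+Ce^{-ct})\mathcal N$. Using \eqref{Eq:OneSided} on $[0,t_0]$ and then \eqref{Eq:Smoothing}, we conclude that $\chi(b)<0$.

Now let $m(t)=\iota(\zeta(v(t)))$, so that $m(0)=\frac12(m(s)+m(2s))$. Suppose that $(u,m,\mu)$ is an equilibrium for a monotone Lagrangian and some $\lambda\leq\bar\lambda$. Its time translates are also equilibria. Let
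$$\Theta_{ij}=\big\langle u(is)-u(js),\,m(is)-m(js)\big\rangle.$$
By Lemma \ref{Lem:Energy}, $\Theta_{02}\geq0$ and $\Theta_{12}\leq e^{\lambda s}\Theta_{01}$. Moreover,
$$\|m(2s)-m(s)\|_{TV}=2\|m(s)-m(0)\|_{TV}>0,$$
so \eqref{Eq:Pinsker} and \eqref{Eq:Energy} show that $\Theta_{01}>0$. Since $m(0)$ is the midpoint of $m(s)$ and $m(2s)$, we obtain
$$\Theta_{12}=2\Theta_{01}+2\Theta_{02}\geq2\Theta_{01}>e^{\lambda s}\Theta_{01},$$
which is a contradiction.
\end{proof}

\end{document}
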